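# The Order of the Least Room for Flipping an Axisymmetric Quadrotor UAV with Saturated, Rate-Limited Rotors

Claude

*Autonomous unpublished manuscript*

**Abstract.** *This paper determines, up to constant factors, how much room a quadrotor unmanned aerial vehicle needs to flip and return to hover. The vehicle is a drag-free rigid body whose inertia is symmetric about the thrust axis. Limits are imposed on each rotor thrust, on its rate of change, and on the yaw rate. For bounded thrust-to-weight ratio $\rho>1$ and bounded normalized rotor rise time $\tau$, matching lower and upper bounds are expressed through the largest root of the cubic $q^3-(\rho_*-\rho)q=\tau^2$. The critical ratio $\rho_*$ is found exactly whenever the reverse thrust does not exceed the forward thrust, and it is $2.1253\ldots$ for fully reversible rotors. The lower bound holds for every controller, and its order is attained by open-loop maneuvers.*

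## Nomenclature

| Symbol | Meaning |
|---|---|
| $m,\ J,\ d$ | Mass, inertia matrix, arm length |
| $x,\ v,\ R,\ \Omega$ | Position, velocity, attitude, body angular velocity |
| $f_i,\ f,\ M$ | Rotor thrust, total thrust, total moment |
| $b,\ h$ | Thrust axis, scaled angular momentum |
| $\beta$ | Ratio of maximum reverse thrust to maximum forward thrust |
| $\rho,\ \rho_*$ | Thrust-to-weight ratio and its critical value |
| $\tau,\ \sigma$ | Normalized rise time and yaw rate limit |
| $\ell,\ r$ | Characteristic length and least room |
| $\langle\cdot\rangle$ | Mean over one period of the phase $\psi$ |

## 1 Introduction

Flipping is a standard test of agility for quadrotor unmanned aerial vehicles (UAVs). Goodarzi, Lee and Lee [1] generate a flip by concatenating an attitude controlled mode with a position controlled mode. Their simulation saturates each rotor, and they report that an adaptive term reduces the loss of altitude. This raises the question of how much of the excursion is due to the controller, and how much is forced by the vehicle.

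Several methods are available for designing flips. They include iterative learning [3], reachability analysis [4], and numerical time-optimal control [5]. A simulated half flip of a variable-pitch quadrotor in [6] moves the mass center by 0.14 m laterally and 0.07 m vertically. More recently, a learned double flip within 1.8 m of height was flown in [7], and in-place inversion with bidirectional thrust was addressed by reinforcement learning in [8]. These studies treat particular vehicles and maneuvers. They do not show how the least possible room depends on the limits of the rotors.

Other work shows that hovering does not require a constant attitude. Mueller and D'Andrea [9] study multicopters that spin while their average thrust balances gravity. We combine that idea with thrust pulses synchronized to the rotation, as used on spin-stabilized spacecraft, and with the correctors of classical averaging [10].

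For the drag-free model with $J=\mathrm{diag}[J_1,J_1,J_3]$, and for bounded $\rho$ and $\tau$, we prove that the least room satisfies

$$
r\asymp\frac{J_1}{md}\left(\frac{q}{\rho-1}+\frac1{1+\sigma^2}\right),\qquad q^3-(\rho_*-\rho)q=\tau^2 .
$$

Here $q$ is the largest real root, and $\asymp$ denotes equality up to constant factors.

The contributions are as follows: (i) a lower bound on the altitude excursion is proved for all three-dimensional flips, of any duration; (ii) maneuvers are constructed whose entire position excursion has the same order, uniformly as $\rho\to1$, $\rho\to\rho_*$, $\tau\to0$ and $\sigma\to\infty$; (iii) the exponents near the critical ratio are identified, namely $1/2$ in the thrust deficit and $2/3$ in the rise time; and (iv) the effect of reverse thrust on the critical ratio is found exactly. We are not aware of published matching bounds for this problem.

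Section 2 gives the model. Section 3 presents the lower bound, and Section 4 presents the maneuvers and the main result. Numerical values follow in Section 5.

## 2 QUADROTOR DYNAMICS MODEL

We use the model of [1,2] without disturbances:

$$
\dot x=v,\qquad m\dot v=mge_3-fRe_3,\qquad \dot R=R\hat\Omega,\qquad J\dot\Omega+\Omega\times J\Omega=M,
$$

$$
f=\sum_{i=1}^4 f_i,\qquad M=\big[d(f_4-f_2),\ d(f_1-f_3),\ c_{\tau f}(f_2+f_4-f_1-f_3)\big]^T,
$$

where $\hat\Omega$ is the matrix of the cross product with $\Omega$, and $d,c_{\tau f}>0$. It is assumed that $J=\mathrm{diag}[J_1,J_1,J_3]$, which holds for an airframe with fourfold symmetry.

A motion is *admissible* if

$$
-\beta f_{\max}\le f_i\le f_{\max},\qquad T_r|\dot f_i|\le f_{\max},\qquad |\Omega_3|\le\Omega_{\max},\tag{1}
$$

where $\beta\in[0,1]$, $T_r\ge0$ and $\Omega_{\max}\in[0,\infty]$. The thrusts are Lipschitz if $T_r>0$, and merely measurable if $T_r=0$.

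A *flip* is an admissible motion with $Re_3=-e_3$ at some time, and with $(x,v,R,\Omega)=(0,0,I,0)$ outside a bounded time interval. The *least room* and the *least altitude excursion* are

$$
r=\inf_{\text{flips}}\ \max_t\|x(t)\|,\qquad r_z=\inf_{\text{flips}}\ \max_t|x(t)\cdot e_3| .
$$

Define

$$
\ell=\frac{J_1}{md},\qquad t_u=\sqrt{\frac{J_1}{4f_{\max}d}},\qquad \rho=\frac{4f_{\max}}{mg},\qquad \tau=\frac{T_r}{t_u},\qquad \sigma=\Omega_{\max}t_u .
$$

We fix any $\Lambda>1$ and assume throughout that

$$
1<\rho\le\Lambda,\qquad 0\le\tau\le\Lambda.\tag{2}
$$

Unless stated otherwise, all constants are positive and depend only on $\beta$, $c_{\tau f}/d$, $J_3/J_1$ and $\Lambda$. This includes those implicit in $O(\cdot)$ and $\asymp$. The values of $c$ and $C$ may change between lines.

We take $m,\ell,t_u$ as the units of mass, length and time. Then $4f_{\max}=1$, $J_1=d$ and $g=1/\rho$. Let

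$$
b=Re_3,\qquad h=RJ\Omega/J_1,\qquad y=b\cdot e_3,\qquad z=x\cdot e_3,
$$

and let $\gamma(f)=\min\{1-f,\,f+\beta\}$ be the distance of the total thrust from saturation.

**Proposition 1.** (Reduced Dynamics)

(i) *Every admissible motion satisfies*

$$
\ddot x=ge_3-fb,\qquad \dot b=h\times b,\qquad \|\dot h\|\le C\gamma(f),\qquad \Omega_3=\frac{J_1}{J_3}\,h\cdot b.\tag{3}
$$

(ii) *There is a constant $\kappa$ with the following property. Let $U(t)\in\mathsf{SO(3)}$ and $f(t)$ be smooth, and put $b=Ue_3$, $\hat h=\dot UU^T$. If*

$$
\|\dot h\|\le\kappa\gamma(f),\qquad \tau\big(|\dot f|+\|\ddot h\|+\|h\|\|\dot h\|\big)\le\kappa,\qquad |h\cdot b|\le\kappa\sigma,\tag{4}
$$

*then $(b,h,f)$ is realized by an admissible motion. Its attitude is $R=U\exp(\lambda\hat e_3)$, where $\dot\lambda=(J_1/J_3-1)\,h\cdot b$.*

*Proof.* By axisymmetry, $R\Omega-h$ is parallel to $b$, and $\dot h=RM/J_1$. The moment is unchanged when a common value is subtracted from all $f_i$. Subtracting either thrust limit gives $\|M\|/J_1\le C\gamma(f)$, which proves (i).

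For (ii), the given attitude satisfies $RJ\Omega=J_1h$, so it is produced by $M=J_1R^T\dot h$. Each $f_i-f/4$ is a fixed linear function of $R^T\dot h$. Since $\|\Omega\|\le C\|h\|$, (4) implies (1) when $\kappa$ is small. ∎

## 3 ALTITUDE EXCURSION OF A FLIP

### 3.1 Critical Thrust-to-Weight Ratio

When $M=0$, the thrust axis moves uniformly on a cone about $h$. Let $\psi$ be its phase, measured from the most upright position. Let $A_\theta(\psi)$ be the $2\pi$-periodic thrust that equals $1$ for $|\psi|<\theta$ and $-\beta$ for $\theta<|\psi|\le\pi$. Then

$$
u(\theta)=\langle A_\theta\rangle=\frac{(1+\beta)\theta}{\pi}-\beta,\qquad w(\theta)=\langle A_\theta\cos\psi\rangle=\frac{(1+\beta)\sin\theta}{\pi}.
$$

The first mean produces force along the axis of the cone, and the second produces force across it. Let $\theta_*$ be the smallest $\theta\ge\pi/2$ with $u(\theta)\ge w(\theta)$, and let $\rho_*=1/w(\theta_*)$. Explicitly,

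$$
\theta_*=\min\Big\{\theta\ge\frac\pi2:\ \theta-\sin\theta\ge\frac{\pi\beta}{1+\beta}\Big\},\qquad \rho_*=\frac{\pi}{(1+\beta)\sin\theta_*}.\tag{5}
$$

We have $\theta_*<3\pi/4$ and $\rho_*\ge\pi/2$. Put

$$
g_*=1/\rho_*,\qquad u_*=u(\theta_*),\qquad \delta=g-g_*=\frac{\rho_*-\rho}{\rho\rho_*}.
$$

Then $u_*\ge g_*$, with equality whenever $\theta_*>\pi/2$.

Let $q\ge0$ be the largest real root of

$$
q^3-(\rho_*-\rho)q=\tau^2.\tag{6}
$$

Comparing the terms of (6) shows that $q\le C$ and

$$
q\asymp\begin{cases}\sqrt\delta+\tau^{2/3}&\text{if }\delta\ge0,\\[2pt] \min\{\tau^{2/3},\ \tau^2/|\delta|\}&\text{if }\delta<0.\end{cases}\tag{7}
$$

### 3.2 Lower Bound

**Proposition 2.** (Unavoidable Altitude Excursion) *Assume (2). Consider an admissible motion, defined for all $t\in\mathbb R$, with $(b,h)=(e_3,0)$ at some time and $b=-e_3$ at another. If $|z(t)|\le\varepsilon$ for all $t$, then*

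$$
\varepsilon\ge c\left(\frac q{\rho-1}+\frac1{1+\sigma^2}\right).\tag{8}
$$

*Proof.* See Appendix A. ∎

The horizontal motion is unrestricted in this proposition. It also covers half flips that end in inverted hover, of the kind studied in [6,8].

The cubic has the following informal explanation. A flip within height $\varepsilon$ requires a rotation rate $\omega$ of order at least $\varepsilon^{-1/2}$. At that rate the cone changes slowly, and it must pass through a shape on which the mean lift is at most $g_*$. Switching the thrust at a finite rate costs a further lift of order $(\tau\omega)^2$. Control moments can recover only order $\omega^{-4}$, because they take the rotors out of saturation. These effects combine to give $\delta+c\tau^2/\varepsilon\le C\varepsilon^2$.

## 4 FLIPPING MANEUVERS

### 4.1 Flip about a Fixed Axis

The first maneuver rotates the vehicle and then recovers its position, as in [1].

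**Proposition 3.** (Fixed-Axis Flip) *Assume (2). There is a flip about $e_1$ with $\Omega_3\equiv0$ and $\max_t\|x\|\le C/(\rho-1)$.*

*Proof.* See Appendix B. ∎

### 4.2 Flip with Precession

In the second maneuver, the vehicle first spins about the vertical. It then slowly opens and tilts the cone of its thrust axis, while pulsed thrust cancels gravity on average. When the cone has become a vertical great circle, the vehicle makes complete turns about a horizontal axis. The cone is then closed again.

**Proposition 4.** (Precessing Flip) *Assume (2). There are constants $\omega_1,C_0$ such that, whenever*

$$
\omega\ge\omega_1,\qquad \omega^{-2}\ge C_0\,q,\qquad 3\omega\le\kappa\sigma,\tag{9}
$$

*there is a flip with $\max_t\|x\|\le C\omega^{-2}$.*

*Proof.* See Appendix C. ∎

The proposition applies even slightly below $\rho_*$, where uniform precession cannot support the weight throughout the maneuver. The missing lift is obtained during the short thrust transitions, when the rotors are far from saturation. Moments applied at those times slow the precession on the arc of forward thrust and speed it up elsewhere.

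### 4.3 Least Room

**Proposition 5.** (Least Room) *Consider the axisymmetric, drag-free model of Section 2 with the limits (1), and assume (2). Let $\rho_*$ and $q$ be given by (5) and (6). Then, in the original units,*

$$
c\,\ell\left(\frac q{\rho-1}+\frac1{1+\sigma^2}\right)\ \le\ r_z\ \le\ r\ \le\ C\,\ell\left(\frac q{\rho-1}+\frac1{1+\sigma^2}\right),\tag{10}
$$

*where $c,C>0$ depend only on $\beta$, $c_{\tau f}/d$, $J_3/J_1$ and $\Lambda$.*

*Proof.* See Appendix D. ∎

By (7), the estimate contains three regimes.

| Regime | Condition | Order of $q$ |
|---|---|---|
| Limited by thrust | $\rho_*-\rho>\tau^{4/3}$ | $\sqrt{\rho_*-\rho}$ |
| Critical | $\lvert\rho-\rho_*\rvert\le\tau^{4/3}$ | $\tau^{2/3}$ |
| Limited by rise time | $\rho-\rho_*>\tau^{4/3}$ | $\tau^2/(\rho-\rho_*)$ |

In the first regime, faster rotors reduce the room by at most a constant factor. In the third, the room is quadratic in the rise time until the yaw rate limit dominates. The room vanishes exactly when $\tau=0$, $\sigma=\infty$ and $\rho\ge\rho_*$. In all regimes, confining the entire position costs only a constant factor more than confining the altitude.

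## 5 NUMERICAL EXAMPLE

Equation (5) gives the following critical ratios.

| $\beta$ | $0$ | $\frac{\pi-2}{\pi+2}\approx0.222$ | $0.5$ | $0.75$ | $1$ |
|---|---|---|---|---|---|
| $\rho_*$ | $3.142$ | $2.571$ | $2.272$ | $2.176$ | $2.125$ |

For $\beta\le(\pi-2)/(\pi+2)$, we have $\rho_*=\pi/(1+\beta)$, and the most demanding stage is the tumble itself. For larger $\beta$, it is an intermediate cone. For $\beta=1$,

$$
\rho_*=\frac{\pi}{2\xi_0}=2.1253\ldots,\qquad\text{where }\ \xi_0=\cos\xi_0=0.739085\ldots .
$$

This exceeds the ratio $\pi/2$ at which fully reversible rotors can support a uniform tumble.

The vehicle in [1] has $m=0.755$ kg, $d=0.169$ m and $f_{\max}=3.2$ N, so $\rho=1.73$. Its listed inertia is nearly axisymmetric, with $J_1\approx5.57\times10^{-2}\ \mathrm{kg\,m^2}$. This gives $\ell\approx0.44$ m and $t_u\approx0.16$ s. To reach the critical ratio, its axisymmetric approximation would need $5.82$ N per rotor with $\beta=0$, or $3.94$ N with $\beta=1$. The constants in (10) have not been evaluated, so no numerical value of $r$ is claimed.

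## 6 Conclusions

The least room for flipping an axisymmetric, drag-free quadrotor has been determined up to constant factors, for bounded thrust-to-weight ratio and rise time. One cubic equation describes the combined effect of thrust saturation and thrust rate limits, and the yaw rate limit contributes an additive term. The upper bounds are feasibility results for slow open-loop maneuvers. Feedback implementation, aerodynamic drag and asymmetric inertia are not treated.

## Appendix A: Proof of Proposition 2

We first treat $\rho$ close to one. We then show that a small excursion forces a fast rotation, and we average the altitude dynamics over that rotation.

When $h\ne0$, let $n=h/\|h\|$, and define

$$
\alpha_1=\angle(n,b),\qquad \alpha_2=\angle(n,e_3),\qquad \mu=\cos\alpha_1\cos\alpha_2,\qquad \nu=\sin\alpha_1\sin\alpha_2 .
$$

Then $e_3\cdot\exp(\psi\hat n)b=\mu+\nu\cos(\psi+\text{const})$, and

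$$
\dot y^2=\|h\|^2\big(\nu^2-(y-\mu)^2\big).\tag{11}
$$

Let $\tilde y$ be the sinusoid that $y$ would follow if $h$ were frozen at a time $t_0$. It is constant if $h(t_0)=0$. The actual and frozen thrust axes separate at a rate of at most $\|h-h(t_0)\|$, so

$$
|y(t)-\tilde y(t)|\le C(t-t_0)^2.\tag{12}
$$

Let $\chi_T(t)=\max\{T-|t-t_0|,0\}/T^2$, which has unit integral. Integrating $\ddot z=g-fy$ against it gives

$$
g\le\int\chi_Tfy\,dt+\frac{4\varepsilon}{T^2}.\tag{13}
$$

### A.1 Small Thrust Margin

Since $\ddot z\ge-(1-g)$ and $|z|\le\varepsilon$ on $\mathbb R$, we have $|\dot z|\le2\sqrt{\varepsilon(1-g)}$. Hence, on any interval of length at most one,

$$
\int(1-|y|)\,dt\le\int(1-fy)\,dt\le4\sqrt{\varepsilon(1-g)}+(1-g).\tag{14}
$$

Choose $t_0$ with $y(t_0)=0$, and let $\omega=\|h(t_0)\|$. If $\omega>0$, then $|\tilde y|\le1/2$ for a duration $1/(2\omega)$ after each time $t_0+2\pi j/\omega$, $j=0,1,\dots$. Thus $|\tilde y|\le1/2$ on at least a fraction $1/(4\pi)$ of $[t_0,t_0+T]$. The same holds if $\omega=0$.

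By (12), the left side of (14) on this interval is at least $T/(8\pi)-CT^3$. This is a positive constant for a fixed small $T$. Therefore $\varepsilon\ge c/(1-g)$ when $1-g$ is below a small constant. As $q\le C$, this proves (8) in that case.

It remains to prove that

$$
\varepsilon\ge c\Big(q+\frac1{1+\sigma^2}\Big).\tag{15}
$$

The quantity in parentheses is bounded, so we may assume $0<\varepsilon\le\varepsilon_0$. The small constants $c_0$, $c_1$ and $\varepsilon_0$ below are chosen in this order.

### A.2 Necessity of a Fast Rotation

Let $\omega_0=c_0\varepsilon^{-1/2}$. Suppose that $\|h(t_0)\|\le2\omega_0$, and take $T=4\sqrt{\varepsilon/g}$. For $|t-t_0|\le T$,

$$
|y(t)|\le|y(t_0)|+2\omega_0T+CT^2\le|y(t_0)|+g/2 .
$$

Since $|f|\le1$, (13) shows that

$$
\|h\|\le2\omega_0\quad\Longrightarrow\quad|y|\ge g/4.\tag{16}
$$

If $\|h(t_0)\|=\omega_0$, then (16) applies for the next $2\pi/\omega_0$ units of time. By (12), $|\tilde y|\ge g/8$ over a whole period. Hence

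$$
\|h\|=\omega_0\quad\Longrightarrow\quad|\mu|-\nu\ge g/8\ \text{ and }\ \mu y>0.\tag{17}
$$

Since $h=0$ at one time and $y=0$ at another, (16) implies that $\|h\|$ takes the value $\omega_0$. At that time $|h\cdot b|\ge\omega_0|\mu|\ge g\omega_0/8$. By (3),

$$
\sigma^2\varepsilon\ge c.\tag{18}
$$

We next show that

$$
\text{for each }k\in[0,1),\text{ there is a time at which }\|h\|>\omega_0\text{ and }\mu=k\nu.\tag{19}
$$

Consider the two closed sets of times

$$
E_\pm=\{\|h\|\le\omega_0,\ \pm y\ge0\}\cup\{\|h\|\ge\omega_0,\ \pm(\mu-k\nu)\ge0\}.
$$

They cover $\mathbb R$, and the hovering time belongs to $E_+$. A time with $b=-e_3$ belongs to $E_-$, because there $y=-1$, and $\mu=-(n\cdot e_3)^2$ if $h\neq0$. By connectedness the sets intersect. By (16) and (17), a common point has $\|h\|>\omega_0$. This proves (19).

Suppose $\tau>0$. Take $t_0$ from (19) with $k=0$, so that $\tilde y$ has zero mean. Since $|\dot f|\le1/\tau$, integration by parts in (13), together with (12), gives

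$$
g\le\frac1{\omega_0}\Big(\frac2T+\frac1\tau\Big)+CT^2+\frac{4\varepsilon}{T^2}.
$$

Fix $T$ small and then $\varepsilon_0$ small. It follows that

$$
\tau\omega_0\le C,\qquad\text{that is,}\qquad \tau^2/\varepsilon\le C.\tag{20}
$$

This is trivial if $\tau=0$.

### A.3 Averaged Altitude Dynamics

Now take $t_0$ from (19) with $k=-\cos\theta_*\in[0,3/4)$. Let $\omega=\|h(t_0)\|$ and $T=c_1\omega_0$. For $|t-t_0|\le2T$, we have $\omega/2\le\|h\|\le2\omega$. Until $c_1$ is fixed, the constants $c,C$ are independent of it.

Define the maximum lift, its mean over a cone, and the lost lift by

$$
H(y)=\max\{y,-\beta y\},\qquad \Phi(\mu,\nu)=\langle H(\mu+\nu\cos\psi)\rangle,\qquad D=H(y)-fy .
$$

We have $D=(1-f)y$ for $y\ge0$, and $D=(f+\beta)|y|$ for $y\le0$. Thus $D\ge\gamma|y|$, where $\gamma=\gamma(f(t))$.

The function $\psi\mapsto H(e_3\cdot\exp(\psi\hat n)b)-\Phi$ has zero mean. Let $S_1(b,n)$ and $S_2(b,n)$ be the values at $\psi=0$ of its first and second zero-mean periodic primitives. Both are bounded and Lipschitz in $(b,n)$. Rotating $b$ about $n$ shifts $\psi$, and $\|\dot n\|\le C\gamma/\omega$. Therefore, almost everywhere,

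$$
\dot S_1=\|h\|(H-\Phi)+O(\gamma/\omega),\qquad \dot S_2=\|h\|S_1+O(\gamma/\omega).
$$

The corrected altitude $Z=z+S_2/\|h\|^2$ and the corrected velocity $V=\dot z+S_1/\|h\|$ then satisfy

$$
|Z|\le C\varepsilon,\qquad \dot Z=V+O(\omega^{-3}),\qquad \dot V=g-\Phi+D+O(\gamma/\omega^2).
$$

By the mean value theorem for integrals, there are times $t_-\in[t_0-2T,t_0-T]$ and $t_+\in[t_0+T,t_0+2T]$ with

$$
|V(t_\pm)|\le C(\varepsilon/T+\omega^{-3}).
$$

Let a bar denote the time average over $\mathcal I=[t_-,t_+]$. Averaging $\dot V$ gives

$$
g-\bar\Phi+\bar D-C\bar\gamma/\omega^2\le C_1\varepsilon^2,\tag{21}
$$

where $C_1$ may depend on $c_1$.

Rotation of $b$ about $n$ changes neither $\alpha_1$ nor $\alpha_2$, so $|\dot\alpha_j|\le\|\dot n\|$. Since $|\mathcal I|\le4c_1\omega$,

$$
|\alpha_j(t)-\alpha_j(t_0)|\le Cc_1\bar\gamma\qquad(t\in\mathcal I,\ j=1,2).\tag{22}
$$

The same bound holds for the changes of $\mu$ and $\nu$.

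### A.4 Mean Lift and Lost Lift

We show that (21) implies

$$
\delta+c\,\tau^2/\varepsilon\le C\varepsilon^2.\tag{23}
$$

Suppose first that $\nu(t_0)\le g_*/4$. Then $\Phi\le|\mu|+\nu\le3g_*/4$ on $\mathcal I$ by (22). For small $\varepsilon_0$, (21) gives $\delta+g_*/8\le C_1\varepsilon^2$, and (23) follows from (20). Assume from now on that $\nu(t_0)>g_*/4$.

*Mean lift.* The function $\Phi$ is homogeneous of degree one and smooth for $|\mu|<\nu$. On the ray $\mu=k\nu$, we have $H'(\mu+\nu\cos\psi)=A_{\theta_*}(\psi)$, so the gradient of $\Phi$ there is $(u_*,g_*)$. Taylor's theorem and (22) give

$$
\Phi\le u_*\mu+g_*\nu+Cc_1^2\bar\gamma^2\qquad\text{on }\mathcal I .
$$

If $u_*=g_*$, the linear part equals $g_*\cos(\alpha_1-\alpha_2)\le g_*$. Otherwise $k=0$, and $\cos\alpha_j(t_0)=0$ for some $j$. The Cauchy–Schwarz inequality and (22) then give

$$
u_*\mu+g_*\nu\le\big(u_*^2\cos^2\alpha_j+g_*^2\sin^2\alpha_j\big)^{1/2}\le g_*+Cc_1^2\bar\gamma^2 .
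$$

In both cases,

$$
\bar\Phi\le g_*+Cc_1^2\bar\gamma^2.\tag{24}
$$

*Crossings of the horizontal.* Let $y_0=g_*/64$. For small $c_1$, (22) gives $\nu-|\mu|\ge2y_0$ on $\mathcal I$. By (11),

$$
c\omega\le|\dot y|\le2\omega\qquad\text{whenever }|y|\le y_0.\tag{25}
$$

Divide $\mathcal I$ into subintervals of length between $4\pi/\omega$ and $8\pi/\omega$. By (12), applied at its left endpoint, each subinterval contains a complete crossing of the band $|y|\le y_0$. By (25), $y$ is monotone during each visit to the band. Each subinterval therefore contains at most $C$ complete crossings and two partial ones.

*Loss due to moments.* It follows that, for every $s>0$, the set where $|y|\le s$ occupies a fraction at most $Cs$ of $\mathcal I$. Since $D\ge\gamma|y|$ and $\gamma\le1$, we obtain $\bar D\ge s\bar\gamma-Cs^2$. Optimizing over $s$ gives

$$
\bar D\ge c\bar\gamma^2.\tag{26}
$$

*Loss due to the rate limit.* Let $t_c$ be the zero of $y$ in a complete crossing. One of $1-f(t_c)$ and $f(t_c)+\beta$ is at least $1/2$, and it remains at least $1/4$ for $|t-t_c|\le\tau/4$. On one side of $t_c$ we therefore have

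$$
D\ge|y|/4\ge c\omega|t-t_c|
$$

for a duration $\min\{\tau/4,\ y_0/(2\omega)\}$. Summing over the subintervals and using (20),

$$
\bar D\ge c\min\{\tau\omega,1\}^2\ge c\min\{\tau\omega_0,1\}^2\ge c\,\tau^2/\varepsilon.\tag{27}
$$

Substituting (24) and the average of (26) and (27) into (21) yields

$$
\delta+c\,\tau^2/\varepsilon+(c-Cc_1^2)\bar\gamma^2-C\bar\gamma/\omega^2\le C_1\varepsilon^2 .
$$

Fix $c_1$ so that the coefficient of $\bar\gamma^2$ is positive. The two terms in $\bar\gamma$ then sum to at least $-C\omega^{-4}\ge-C\varepsilon^2$. This proves (23).

If $\delta\ge0$, (23) gives $\varepsilon\ge c\sqrt\delta$ and $\varepsilon\ge c\tau^{2/3}$. If $\delta<0$, it gives $c\tau^2\le C\varepsilon^3+|\delta|\varepsilon$. In either case $\varepsilon\ge cq$ by (7). Together with (18), this proves (15). ∎

## Appendix B: Proof of Proposition 3

### B.1 Return Maneuver

Suppose that at $t=0$ the vehicle has $b=e_3$, $h=0$ and $f=g$, with position and velocity satisfying $\|x_1\|,\|v_1\|\le C$. Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals one near $0$ and zero near $1$. For a large constant $K$, let $L_0=K/(1-g)$ and

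$$
x(t)=(x_1+v_1t)\,\chi(t/L_0),\qquad f=\|ge_3-\ddot x\|,\qquad b=\frac{ge_3-\ddot x}{f},\qquad h=b\times\dot b .
$$

Define $U$ by $\dot U=\hat hU$. The $j$-th derivative of $x$ is $O(L_0^{1-j})$. Hence

$$
f=g+O(L_0^{-1}),\qquad |\dot f|+\|h\|+\|\dot h\|+\|\ddot h\|=O(L_0^{-2}),\qquad h\cdot b=0 .
$$

For large $K$ we have $\gamma(f)\ge(1-g)/(2\Lambda)$, and (4) holds. The vehicle ends in hover at the origin, and throughout the maneuver

$$
\|x\|\le\|x_1\|+\|v_1\|L_0.\tag{28}
$$

### B.2 Complete Maneuver

Starting from hover, change $f$ smoothly from $g$ to $1/2$. Rotate by $2\pi$ about $e_1$, from rest to rest, at $f=1/2$. Then change $f$ back to $g$. Since $\gamma(1/2)=1/2$ and $\tau\le\Lambda$, these steps can be done in a time at most $C$ while satisfying (4), with $h\cdot b=0$.

The resulting position and velocity are bounded by $C$ and normal to $e_1$. Apply the return maneuver. It involves only small rotations about $e_1$, so it ends with $R=I$. By (28), $\|x\|\le C/(1-g)\le C/(\rho-1)$. ∎

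## Appendix C: Proof of Proposition 4

We construct a periodic thrust and phase, connect them to hover through motions with zero mean acceleration, and traverse this family slowly.

### C.1 Periodic Thrust and Phase

We first find a smooth even $2\pi$-periodic function $a(\psi)$, and a smooth function $\varphi(\psi)$ with $\varphi-\psi$ odd and $2\pi$-periodic, such that

$$
\gamma(a)>0,\qquad \omega^2|\varphi''|\le\tfrac\kappa2\gamma(a),\qquad |\varphi-\psi|+|\varphi'-1|\le C\omega^{-2},\tag{29}
$$

$$
\tau\big(\omega|a'|+\omega^3|\varphi'''|+2\omega^3|\varphi''|\big)\le\tfrac\kappa2,\tag{30}
$$

$$
\langle a\rangle>g,\qquad \langle a\cos\varphi\rangle>g.\tag{31}
$$

Let $\zeta_\theta$ be the odd $2\pi$-periodic function that is linear on $[0,\theta]$ and on $[\theta,\pi]$, with $\zeta_\theta(0)=\zeta_\theta(\pi)=0$ and $\zeta_\theta(\theta)=1$. Direct integration gives

$$
\Gamma:=\langle A_{\theta_*}\zeta_{\theta_*}\sin\psi\rangle=\frac{N(\theta_*)-\beta N(\pi-\theta_*)}{\pi},\qquad N(\theta)=\frac{\sin\theta}\theta-\cos\theta,
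$$

where $N>0$ on $(0,\pi)$.

We claim that $\Gamma>0$. If $\theta_*=\pi/2$, then $\beta<1$ by (5), and the claim follows. If $\theta_*=\pi/2+\xi$ with $\xi>0$, then

$$
N(\theta_*)-N(\pi-\theta_*)=2\sin\xi-\frac{2\xi\cos\xi}{\pi^2/4-\xi^2}>0,
$$

because $\cos\xi<\pi/2-\xi$ and $\sin\xi>2\xi/\pi$. Since $\beta\le1$, the claim follows again.

For a small width $\eta>0$ and a small constant $k_0$, set

$$
p=k_0\eta/\omega^2,\qquad \theta=\theta_*+\Gamma p/4 .
$$

Fix an even mollifier that is supported on $[-1,1]$ and positive on $(-1,1)$. Let $\tilde A$ be the mollification of $A_\theta$ at scale $\eta$, and let $\tilde\zeta$ be that of $\zeta_\theta$ at scale $\eta/2$. Define

$$
a=(1-\eta^2)\tilde A+\eta^2/2,\qquad \varphi=\psi-p\tilde\zeta .
$$

By concavity, $\gamma(a)\ge\eta^2/2$. The function $\tilde\zeta''$ is supported within $\eta/2$ of $\pm\theta$, and there $\gamma(a)\ge c$. Also,

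$$
|a'|\le C/\eta,\qquad |\tilde\zeta|+|\tilde\zeta'|\le C,\qquad |\tilde\zeta''|\le C/\eta,\qquad |\tilde\zeta'''|\le C/\eta^2 .
$$

Thus (29) holds for small $k_0$, and (30) holds provided that

$$
\eta\ge C\tau\omega.\tag{32}
$$

Since the mollifier is even, $\langle a\rangle=u(\theta)+O(\eta^2)$ and $\langle a\cos\psi\rangle=w(\theta)+O(\eta^2)$. Expanding $\cos\varphi$ in $p$ gives

$$
\langle a\cos\varphi\rangle=w(\theta)+\Gamma p+O(\eta^2+p\eta+p^2).
$$

Now $u'\ge1/\pi$, $|w'|<1$, $u_*\ge g_*=w(\theta_*)$, and $p\le\eta$. Therefore, for $\eta$ below a fixed constant,

$$
\min\{\langle a\rangle,\langle a\cos\varphi\rangle\}\ge g_*+c_2\,\eta/\omega^2-C_2\,\eta^2,\tag{33}
$$

with constants $c_2,C_2$. We use one of two choices of $\eta$.

- Take $\eta=c_2/(2C_2\omega^2)$, which is small for large $\omega_1$. The right side of (33) is then $g_*+c\,\omega^{-4}$. Both (31) and (32) hold if $\omega^{-2}\ge C\big(\sqrt{\max\{\delta,0\}}+\tau^{2/3}\big)$.
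- If $\delta<0$, take $\eta=c\sqrt{|\delta|}$ with $c$ small. Then (31) holds, and (32) holds if $\omega^{-2}\ge C\tau^2/|\delta|$.

By (7) and (9), at least one choice applies when $C_0$ is large.

### C.2 Family of Motions with Zero Mean Acceleration

For $s\in[0,1]$, let

$$
a_s=g+s(a-g),\qquad \varphi_s=\psi+s(\varphi-\psi),\qquad u_s=\langle a_s\rangle,\qquad w_s=\langle a_s\cos\varphi_s\rangle .
$$

Since $\gamma$ is concave and $\gamma(g)>0$, each pair $(a_s,\varphi_s)$ satisfies (29) and (30). We have $u_0=g$, $w_0=0$ and $u_1,w_1>g$. For large $\omega_1$, (29) gives

$$
\partial_su_s=u_1-g>0,\qquad \partial_sw_s=w_1+O(\omega^{-2})>0 .
$$

For $\alpha_1\in[0,\pi/2]$, consider the equation

$$
u_s^2\cos^2\alpha_1+w_s^2\sin^2\alpha_1=g^2 .
$$

Its left side is at most $g^2$ at $s=0$ and exceeds $g^2$ at $s=1$. Its derivative in $s$ is positive except at $(s,\alpha_1)=(0,\pi/2)$, which is not a solution. Hence there is a unique solution $s(\alpha_1)$. It is smooth, and $s(0)=0$.

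Define the smooth function $\alpha_2(\alpha_1)\in[0,\pi/2]$ by

$$
g\cos\alpha_2=u_s\cos\alpha_1,\qquad g\sin\alpha_2=w_s\sin\alpha_1,
$$

and let

$$
U(\alpha_1,\psi)=\exp(-\alpha_2\hat e_2)\exp(\varphi_s(\psi)\hat e_3)\exp(\alpha_1\hat e_2).
$$

By parity, $\langle a_s\sin\varphi_s\rangle=0$. Therefore

$$
\langle a_sUe_3\rangle=\exp(-\alpha_2\hat e_2)\big(u_s\cos\alpha_1\,e_3+w_s\sin\alpha_1\,e_1\big)=ge_3.\tag{34}
$$

At $\alpha_1=0$, the motion is a spin about $e_3$ with thrust $g$. At $\alpha_1=\pi/2$, we have $\alpha_2=\pi/2$ and $Ue_3=\cos\varphi_s\,e_3+\sin\varphi_s\,e_2$, which equals $-e_3$ at $\psi=\pi$.

### C.3 Complete Maneuver

Fix a smooth function $\Theta:[0,1]\to[0,\pi/2]$ that vanishes near both endpoints and equals $\pi/2$ near $1/2$. For $0\le t\le L$, set

$$
\alpha_1=\Theta(t/L),\qquad U(t)=U(\alpha_1,\omega t),\qquad f(t)=a_{s(\alpha_1)}(\omega t).
$$

We let $L\to\infty$ with all other data fixed. In this subsection, the constants in $O(\cdot)$ may depend on those data.

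With $n=\exp(-\alpha_2\hat e_2)e_3$, differentiation gives

$$
(h,\ \dot h,\ \ddot h,\ \dot f)=\big(\omega\varphi_s'n,\ \omega^2\varphi_s''n,\ \omega^3\varphi_s'''n,\ \omega a_s'\big)+O(1/L).
$$

The margin $\gamma(a_s)$ has a positive minimum over $(s,\psi)$, and $|\varphi_s'|\le2$. Thus (9), (29) and (30) imply (4) for large $L$. For large $L$, the vehicle also makes complete turns through $b=-e_3$ while $\alpha_1=\pi/2$.

The acceleration has the form $\ddot x=F(t/L,\omega t)$, where $F$ is smooth and $\|F\|\le2$. By (34), $F$ has zero mean in its second argument. It vanishes when its first argument is near $0$ or $1$. Let $F_j$ be its $j$-th zero-mean periodic primitive in the second argument, and let $\partial$ denote differentiation in the first. Define

$$
Y(t)=\Big(\frac{F_2}{\omega^2}-\frac{2\,\partial F_3}{\omega^3L}+\frac{3\,\partial^2F_4}{\omega^4L^2}\Big)(t/L,\omega t).
$$

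The terms of order $L^{-1}$ and $L^{-2}$ cancel in $\ddot Y$, so $\ddot Y=F+O(L^{-3})$. Also, $Y$ vanishes near $t=0$ and near $t=L$. Starting from $x(0)=v(0)=0$, we obtain

$$
\max_{[0,L]}\|x\|\le C\omega^{-2}+O(1/L),\qquad \|x(L)\|+\|v(L)\|=O(1/L).
$$

Before $t=0$, spin up slowly about $e_3$ from hover to $h=\omega e_3$ with $f=g$, turning $U$ through a multiple of $2\pi$. This satisfies (4) and keeps $x=0$. After $t=L$, spin down in the same way and apply the return maneuver of Appendix B.1. Finally, restore the heading by a slow rotation about $e_3$, which is admissible because $\sigma>0$.

The durations of the spin-down and the return do not depend on $L$, so by (28) the position remains $O(1/L)$ during these stages. For large $L$, the result is a flip with $\max_t\|x\|\le C\omega^{-2}$. ∎

## Appendix D: Proof of Proposition 5

The lower bound is Proposition 2, and $r_z\le r$ by definition. For the upper bound, let $P=q+1/(1+\sigma^2)$. By (2),

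$$
P\le\Lambda\Big(\frac{q}{\rho-1}+\frac1{1+\sigma^2}\Big).
$$

Suppose that $P$ is positive and below a sufficiently small constant. Then $\sigma^{-2}\le2P$, so (9) holds with $\omega^{-2}=CP$ for a large constant $C$. Proposition 4 gives $r\le CP$. If $P=0$, then (9) holds for all large $\omega$, and $r=0$.

Otherwise $P$ is bounded below by a constant, and we use the bound $r\le C/(\rho-1)$ of Proposition 3. If $\rho>5/4$, this gives $r\le CP$. If $\rho\le5/4$, then $q\ge\sqrt{\rho_*-\rho}>1/2$, so $r\le Cq/(\rho-1)$.

Restoring the unit of length $\ell$ gives (10). ∎
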